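\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{Moments Determine Solutions Better Than Shapes:\\ Optimal Complexity of Operator Learning on Varying Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the cost of learning the solution mapping of the Poisson equation over a class of $C^s$ domains in $\R^d$ of arbitrary topology. We show that $N$ fixed moments of the domain, forming an anisotropic version of the Manifold Function Encoder (MFE) of Hu, Jin and Zhang, determine the solution away from the boundary up to $O(N^{-(2s-1)/(d-1)})$. No continuous code of this length determines the domain itself better than $N^{-s/(d-1)}$. A ReLU network with $N^{1+o(1)}$ weights attains the former accuracy from moments. Conversely, no continuous encoder built from local features and $N$ global pooling operations does better, whatever its depth, even for a single point value of the solution. This covers PointNet, slice attention and Fourier layers. Hence the optimal size of such models for accuracy $\epsilon$ is $\epsilon^{-(d-1)/(2s-1)+o(1)}$. We also find the sharp rates in $L^p$ and the sharp interior rate of the original MFE, and we prove that for $s>2$ samples of the signed distance function are strictly less efficient than moments.
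\end{abstract}

\section{Introduction}
Design and simulation tasks often require the same partial differential equation (PDE) to be solved on many domains. Operator learning, represented by DeepONet \cite{deeponet}, MIONet \cite{mionet} and FNO \cite{fno}, replaces these solves by one trained model. When the domain varies, the model has to compress the geometry into finitely many numbers. How many are needed, and how large must the network that reads them be? Lower bounds are known for large abstract classes of operators \cite{ls}, but they do not give the cost of a particular PDE on varying domains.

One strategy is deformation, which maps all domains to a reference domain \cite{xjt}. Harbrecht and Schwab \cite{hs} recently derived expression rates for it from shape holomorphy. These are upper bounds for parametric families of diffeomorphic domains, and they take the parameters of the deformation as the input.

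The other strategy is extension, which works in an ambient box and ignores topology. It includes characteristic functions, the signed distance function (SDF), and point-based models \cite{pointnet,transolver}. Hu, Jin and Zhang \cite{mfe} proposed the Manifold Function Encoder (MFE), which records the integrals of fixed basis functions over the geometry. They proved fast convergence in the dual of $C^r$ and a universal approximation theorem. They left open whether the solution mapping of a specific PDE, such as the Poisson equation, is even continuous in their setting. Later work bounds the reconstruction error of grid encodings \cite{xlhw} and of cosine coefficients of the SDF, for which Zhu and Jin \cite{zj} obtain the rate $N^{-1/d}$ up to logarithms. These estimates concern the recovery of the geometry.

In this work we show that recovering the geometry is the wrong benchmark. Two domains with the same moments differ by an oscillating displacement of the boundary, and an elliptic equation averages the oscillation out. This nearly doubles the order of convergence. The remaining error is a nonlocal quadratic effect, which no pooling architecture of the same dimension can capture.

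\textbf{Contributions.} (i) We construct an explicit anisotropic MFE of dimension $N$ that determines the solution on $C^s$ domains with interior error $N^{-(2s-1)/(d-1)}$, and with $L^p$ error $N^{-\min\{s+1/p,\,2s-1\}/(d-1)}$. (ii) We attain the interior rate by an MFE followed by a ReLU network of size $N^{1+o(1)}$. (iii) We prove matching lower bounds for all continuous pooling encoders, with arbitrary learned features, depth and decoder. To our knowledge, this gives the first sharp exponent for the size of a neural operator on varying domains. (iv) We compare with SDF samples and with the original MFE, and we treat varying coefficients and data. For example, if $d=3$ and $s=5/2$, the dimension needed for interior accuracy $\epsilon$ is of order $\epsilon^{-1/2}$ for the anisotropic MFE, of order $\epsilon^{-3/4}$ for the original MFE, and at least of order $\epsilon^{-4/5}$ for SDF samples.

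Several ingredients come from earlier work. Reading an interface from column integrals is the height function method \cite{cfk}. Weak norms are known to control stronger ones for measures on smooth manifolds \cite{steph}. Our comparison of solutions is a finite form of Hadamard's variational formula, and a related cancellation of geometric errors occurs in surface finite elements \cite{bdo}. The network emulates the iteration of Moulinec and Suquet \cite{ms} with a tree code \cite{bh} on a boundary-concentrated partition \cite{km}. The lower bound joins the fooling set method of communication complexity \cite{kn} to the Borsuk--Ulam argument of nonlinear widths \cite{dhm}, which has been applied to operator approximation in \cite{schaeffer}. Lower bounds for sum pooling on finite sets appear in \cite{wagstaff}.

Section \ref{sec:setup} fixes the problem. Section \ref{sec:mfe} introduces the encoder and proves superconvergence. Section \ref{sec:net} constructs the network, and Section \ref{sec:lower} proves the lower bounds. Further developments and conclusions are in Sections \ref{sec:further} and \ref{sec:conclusions}.

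\section{Problem Setup}\label{sec:setup}
Let $V:=[0,1]^d$, $d\geq2$, and $k:=d-1$. Fix a non-integer $s>1$ and a constant $K$. Let $\D=\D^s_K$ consist of the nonempty sets $\Omega=\{F>0\}$ with
\begin{equation}
\norm{F}_{C^s(\R^d)}\leq K,\qquad |F|+|\nabla F|\geq1,\qquad F\leq-1\text{ outside }V.
\end{equation}
Every open set with $C^s$ boundary and closure in the interior of $V$, connected or not, belongs to $\D$ for large $K$. By the Arzel\`a--Ascoli theorem, $\D$ is compact for the metric $|\Omega\triangle\Omega'|$. Let $u_\Omega$ solve
\begin{equation}\label{eq:pde}
-\nabla\cdot(a\nabla u)=f\quad\text{in }\Omega,\qquad u=g\quad\text{on }\partial\Omega,
\end{equation}
where $a\geq a_0>0$, $f$ and $g$ are smooth on $\R^d$. They are fixed until Section \ref{sec:data}. The constants in $\lesssim$ do not depend on the domain in $\D$ or on the parameters $n,N$, which are always assumed large.

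We use two standard facts. By the Schauder estimates \cite[Chapters 6 and 8]{gt}, $u_\Omega$ has an extension $U_\Omega$ with $\norm{U_\Omega}_{C^s(\R^d)}\lesssim1$. The Green function of \eqref{eq:pde} satisfies \cite{gw,dm}
\begin{equation}\label{eq:green}
|\nabla_{x'}G(x,x')|\lesssim|x-x'|^{-k}.
\end{equation}
Both bounds depend on the data only through $a_0$ and their $C^s$ norms.

An \emph{encoder} is a map $E:\D\to\R^N$. It is \emph{continuous} if $E(\{F>0\})$ depends continuously on $F\in C^s$. A \emph{decoder} is any map $\Psi$ from $\R^N$ to functions on $V$. The error of the pair is $\sup_{\Omega\in\D}\norm{u_\Omega-\Psi(E(\Omega))}_*$. Here $\norm{\cdot}_p$ is the norm of $L^p(\Omega)$ and, for a fixed $\tau\in(0,1/8]$,
\[
\norm{v}_{\rm int}:=\sup\{|v(x)|:x\in\Omega,\ \dist(x,\partial\Omega)\geq\tau\}.
\]
The corresponding exponents will be
\begin{equation}
\beta_{\rm int}:=2s-1,\qquad \beta_p:=\min\{s+1/p,\ 2s-1\},\quad 1\leq p\leq\infty.
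\end{equation}
We exclude the borderline case $s=1+1/p$, where our upper bound has a logarithmic factor.

An unrestricted encoder could solve the PDE itself. The following class describes encoders whose only nonlocal operation is pooling.

\begin{definition}[pooling encoder]
A continuous encoder $E=(c_1,\dots,c_N)$ is a pooling encoder of dimension $N$ and range $r$ if each $c_j$ has one of the forms
\[
\int_V\psi_j\,d\mu_j,\qquad \int_{\partial\Omega}\psi_j\,d\mathcal{H}^{k},\qquad \sup_{x\in V}\psi_j.
\]
Here $\mu_j$ is a fixed measure, and the feature $\psi_j$ is an arbitrary function of $x$, of $\Omega\cap B(x,r)$ and of $c_1,\dots,c_{j-1}$. The features are called pointwise if this holds for every $r>0$.
\end{definition}

The MFE is the case $c_j=\int_\Omega\phi_j\,dx$ with fixed $\phi_j$. Other examples, in their continuum form, are PointNet \cite{pointnet} and stacked slice attention \cite{transolver} with positions and normals as inputs. So is an FNO acting on the characteristic function, for which $N$ is the product of the numbers of real modes, channels and layers.

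\section{Anisotropic Manifold Function Encoder}\label{sec:mfe}
Let $\mathcal{P}_n$ be the polynomials on $[0,1]^k$ of degree less than $n$ in each variable, with orthonormal Legendre basis $\{\ell_\alpha\}$. Once an axis $i$ is chosen, we write $x=(y,z)$, where $z=x_i$ and $y$ collects the other coordinates.

\begin{definition}[anisotropic MFE]
Let $S\subset C[0,1]$ have the $L^2$-orthonormal basis $\{\theta_j\}$. Define
\begin{equation}
\Phi_n(\Omega):=\left(\int_\Omega\ell_\alpha(y)\,\theta_j(z)\,dx\right)_{1\leq i\leq d,\ \alpha,\ j}.
\end{equation}
For a large constant $L=L(d,s,K)$, we allow two choices:
\begin{itemize}
\item[(H)] $S$ consists of the continuous piecewise linear functions on $L$ equal intervals;
\item[(L)] $S$ consists of the polynomials of degree less than $L\log n$.
\end{itemize}
\end{definition}
\noindent The dimension is $O(n^k)$ for (H) and $O(n^k\log n)$ for (L). The code (L) consists of some of the $n^d$ Legendre moments used in \cite{mfe}.

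\subsection{Convergence Theory}
Put $A:=2s+d$. We need three elementary properties.

\begin{property}[windows]\label{p:window}
Fix $\rho_1>0$. If $L$ is large, then for each $z_0\in[0,1]$ there is $\chi\in S$ with $|\chi|\leq1$ such that $|\chi-1|\leq n^{-A}$ for $|z-z_0|\leq\rho_1/2$, and $|\chi|\leq n^{-A}$ for $|z-z_0|\geq\rho_1$.
\end{property}
\begin{proof}
For (H), interpolate the indicator of $|z-z_0|\leq3\rho_1/4$. For (L), take a polynomial $q$ of bounded degree with values in $[0,1]$, at least $3/4$ on the first set and at most $1/4$ on the second. Let $\chi(z)$ be the probability that a binomial variable with parameters $m=\lceil8A\log n\rceil$ and $q(z)$ exceeds $m/2$. This is a polynomial of degree $O(\log n)$, and Hoeffding's inequality gives the bounds.
\end{proof}

\begin{property}[common boxes]\label{p:box}
There are $\epsilon_0,\rho,\rho_1>0$ such that the following holds for $\Omega=\{F>0\}$ and $\Omega'=\{F'>0\}$ in $\D$ with $|\Omega\triangle\Omega'|\leq\epsilon_0$. Each $x_0=(y_0,z_0)\in\partial\Omega$ has an axis for which the box $B(y_0,2\rho)\times(z_0-\rho_1,z_0+\rho_1)$ lies in $V$, at distance $\gtrsim1$ from $\partial V$. In this box, $\Omega$ and $\Omega'$ lie on the same side of graphs $z=\gamma(y)$ and $z=\gamma'(y)$, which have $C^s$ norm $\lesssim1$ and stay within $\rho_1/2$ of $z_0$. The difference $h:=\gamma-\gamma'$ satisfies
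\[
|h(y)|\asymp|F'(y,\gamma(y))|.
\]
The boxes cover $\partial\Omega'$ and the closure of $\Omega\triangle\Omega'$.
\end{property}
\begin{proof}
Along a sequence of pairs with $|\Omega\triangle\Omega'|\to0$, any locally $C^1$ limits of $F$ and $F'$ define the same set. On its boundary their gradients have the same direction and length at least one. By compactness, as $\epsilon_0\to0$, the set $\partial\Omega'\cup(\Omega\triangle\Omega')$ therefore lies in an arbitrarily thin neighborhood of $\partial\Omega$. Also, uniformly in $x_0$, we have $F'(x_0)\to0$, and the directions of $\nabla F'(x_0)$ and $\nabla F(x_0)$ approach each other.

Choose $i$ with $|\partial_iF(x_0)|\geq d^{-1/2}$. The gradients are equicontinuous, so $\partial_iF$ and $\partial_iF'$ have the same sign and modulus at least $d^{-1/2}/4$ on a ball of fixed radius $2\rho_1$. Take $\rho\ll\rho_1$, decrease $\epsilon_0$, and apply the implicit function theorem.
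\end{proof}

For $1/n\leq t\leq\rho$, a \emph{$t$-atom} of a box is a function $\varphi$ supported in $B(y_0,t)$ with $\norm{\varphi(y_0+t\,\cdot)}_{C^{s-1}}\leq1$.

\begin{property}[localized polynomials]\label{p:poly}
For every $t$-atom $\varphi$ there is $p\in\mathcal{P}_n$ such that, on $[0,1]^k$,
\[
|\varphi(y)-p(y)|\lesssim(nt)^{1-s}\big(1+n\dist(y,B(y_0,t))\big)^{-A}.
\]
\end{property}
\begin{proof}
Substitute $y_j=(1+\cos\vartheta_j)/2$. Let $\mathcal{K}$ be a Schwartz function, even in each variable, whose Fourier transform is supported in $(-1,1)^k$ and equals one near zero. Convolving $\varphi$ in $\vartheta$ with $n^k\mathcal{K}(n\,\cdot)$ gives an element $p$ of $\mathcal{P}_n$. The kernel reproduces polynomials, so the error at $\vartheta$ is the integral of the kernel against the Taylor remainder of $\varphi$ at $\vartheta$. This remainder is $O((|\vartheta'-\vartheta|/t)^{s-1})$, and it vanishes when $|\vartheta'-\vartheta|<\dist(y,B(y_0,t))$. The rapid decay of $\mathcal{K}$ finishes the proof.
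\end{proof}

\begin{definition}[$n$-close domains]
A pair $\Omega,\Omega'$ as in Property \ref{p:box} is $n$-close if, in every box and for every $t$-atom $\varphi$,
\begin{equation}\label{eq:close}
\norm{h}_\infty\lesssim n^{-s},\qquad\left|\int h\varphi\,dy\right|\lesssim n^{-s}\,t^k\,(nt)^{1-s}.
\end{equation}
\end{definition}

\begin{theorem}[what the moments determine]\label{t:shape}
If $\Omega,\Omega'\in\D$ and $|\Phi_n(\Omega)-\Phi_n(\Omega')|\leq n^{-A}$ in the Euclidean norm, then the pair is $n$-close.
\end{theorem}
\begin{proof}
1. The function $\varrho:=1_\Omega-1_{\Omega'}$ belongs to a fixed compact subset of $L^2(V)$. The orthogonal projection onto $\mathcal{P}_n\otimes S$ tends to the identity uniformly on this set as $L,n\to\infty$. The projection of $\varrho$ has norm at most $n^{-A}$. Thus $|\Omega\triangle\Omega'|=\norm{\varrho}_2^2\leq\epsilon_0$, and Property \ref{p:box} applies. Put $\delta:=\max_{\partial\Omega}|F'|$, so that $\norm{h}_\infty\lesssim\delta$ in every box.

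2. Given a box and a $t$-atom $\varphi$, take $\chi$ and $p$ from Properties \ref{p:window} and \ref{p:poly}. Both are bounded, so the hypothesis gives $|\int\varrho\,p\chi\,dx|\lesssim n^{-A}$. Outside the box, $|p\chi|\lesssim n^{-A}$. Inside it, $\varrho$ is supported between the two graphs, where $\chi=1+O(n^{-A})$. Integrating in $z$, we obtain $|\int_{B(y_0,2\rho)}hp\,dy|\lesssim n^{-A}$. Since $\norm{\varphi-p}_{L^1}\lesssim t^k(nt)^{1-s}$,
\begin{equation}\label{eq:boot}
\left|\int h\varphi\,dy\right|\lesssim\delta\,t^k(nt)^{1-s}+n^{-A}.
\end{equation}

3. Fix an even function $\psi\in C_c^\infty(B(0,1))$ with integral one and vanishing moments of orders $1,\dots,\lfloor s\rfloor$. Use the box centered where the maximum $\delta$ is attained, and take $\varphi=\psi((\cdot-y_0)/t)$. Taylor's formula gives $t^{-k}\int h\varphi=h(y_0)+O(t^s)$. Hence
\[
\delta\lesssim|h(y_0)|\lesssim t^s+\delta(nt)^{1-s}+t^{-k}n^{-A}.
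\]
For $t=T/n$ with a large constant $T$, the middle term is absorbed, and $\delta\lesssim n^{-s}$. Inserting this in \eqref{eq:boot} gives \eqref{eq:close}.
\end{proof}

\begin{theorem}[superconvergence]\label{t:super}
If $\Omega,\Omega'$ are $n$-close, then for every $x\in\Omega$,
\begin{equation}\label{eq:super}
|u_\Omega(x)-U_{\Omega'}(x)|\lesssim n^{-s}\big(1+n\dist(x,\partial\Omega)\big)^{1-s}.
\end{equation}
\end{theorem}
\begin{proof}
Write $U':=U_{\Omega'}$ and $t:=\dist(x,\partial\Omega)$.

1. Every point of $\partial\Omega\cup\partial\Omega'\cup(\Omega\triangle\Omega')$ is within $\delta:=Cn^{-s}$ of both boundaries. At such points $U_\Omega$ and $U'$ are $g+O(\delta)$. The maximum principle on $\Omega\cap\Omega'$ then gives $|u_\Omega-U'|\lesssim\delta$ on all of $\Omega$. So we may assume $t\geq T/n$, with $T$ a large constant.

2. Let $G:=G(x,\cdot)$, let $P:=-a\,\partial_\nu G$ be the Poisson kernel, and put $X:=a\nabla U'$. Green's formula, applied to $u_\Omega$ and to $U'\in C^1$, gives
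\begin{equation}\label{eq:rep}
u_\Omega(x)-U'(x)=\int_{\partial\Omega}P\,(g-U')\,d\mathcal{H}^k+\int_\Omega(fG-X\cdot\nabla G)\,dx'.
\end{equation}
Let $\zeta$ equal one within distance $2\delta$ of $\partial\Omega$ and zero beyond distance $3\delta$, with $|\nabla\zeta|\lesssim1/\delta$. The function $(1-\zeta)G$ has compact support in $\Omega'$, where $-\nabla\cdot X=f$. We may therefore replace $G$ by $\zeta G$ in the last integral. By \eqref{eq:green} and the vanishing of $G$ on $\partial\Omega$,
\[
\norm{\nabla(\zeta G)}_{L^1}\lesssim\delta\log n,\qquad\norm{\zeta G}_{L^1}\lesssim\delta^2\log n.
\]
Put $\alpha:=\min\{s-1,1\}$. The mollification $X_\delta$ of $X$ at scale $\delta$ satisfies $|X-X_\delta|\lesssim\delta^\alpha$ and $|\nabla\cdot X_\delta|\lesssim\delta^{\alpha-1}$. Integrating the term with $X_\delta$ by parts, we bound the last integral in \eqref{eq:rep} by $C\delta^{1+\alpha}\log n$. This is $O(n^{1-2s})$, because $s\min\{s,2\}>2s-1$.

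3. Cover $\partial\Omega$ by balls $B(x_j,t_j)$ with $x_j\in\partial\Omega$ and $t_j=c|x-x_j|$, using boundedly many for each dyadic range of $t_j$. For small $c$ and $T=1/c$ we have $1/n\leq ct\leq t_j\leq\rho$. Let $\{\omega_j\}$ be a subordinate partition of unity, smooth at scale $t_j$. By \eqref{eq:green} and the boundary Schauder estimate, the $C^{s-1}$ norm of $\nabla G$ on $\Omega\cap B(x_j,t_j)$, rescaled to the unit ball, is $O(t_j^{-k})$.

Since $g-U'$ vanishes on $\partial\Omega'$, in the box centered at $x_j$ we have
\[
(g-U')(y,\gamma(y))=h(y)\int_0^1\partial_z(g-U')\big(y,\gamma'(y)+\theta h(y)\big)\,d\theta.
\]
The integral is bounded in $C^{s-1}$. Thus $\int\omega_jP(g-U')\,d\mathcal{H}^k=Ct_j^{-k}\int h\varphi_j\,dy$ for a $t_j$-atom $\varphi_j$. By \eqref{eq:close} this is $O(n^{-s}(nt_j)^{1-s})$. Summing over the dyadic ranges $t_j\geq ct$ proves \eqref{eq:super}.
\end{proof}

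\begin{corollary}[convergence rate]\label{c:rate}
The encoder $\Phi_n$ has a continuous decoder with error $O(n^{-\beta_*})$, for $*={\rm int}$ and $*=p$. For the choice (H) this is $O(N^{-\beta_*/k})$, where $N$ is the dimension of the code.
\end{corollary}
\begin{proof}
Cover $\Phi_n(\D)$ by finitely many balls of radius $n^{-A}$ centered at codes $\Phi_n(\Omega_j)$. Take a subordinate continuous partition of unity $\{\lambda_j\}$, and set $\Psi(c):=\sum_j\lambda_j(c)U_{\Omega_j}$. By Theorems \ref{t:shape} and \ref{t:super}, $u_\Omega-\Psi(\Phi_n(\Omega))$ obeys \eqref{eq:super}. This settles the interior and $L^\infty$ errors. The layer of width $t$ along $\partial\Omega$ has volume $O(t)$, so the $L^p$ error is at most
\[
Cn^{-s}\Big(\int_0^1(1+nt)^{p(1-s)}dt\Big)^{1/p}\lesssim n^{-\beta_p}.\qedhere
\]
\end{proof}

\section{MFE for Operator Learning}\label{sec:net}
The decoder of Corollary \ref{c:rate} may be exponentially large. We now show that a network of almost linear size suffices. The test functions in this section are adapted to the class $\D$, but not to the input domain.

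\begin{theorem}[networks of almost linear size]\label{t:net}
Let $\kappa>0$. For each large $n$ there are smooth test functions $\phi_1,\dots,\phi_M$, trunk functions $v_1,\dots,v_M$, each a polynomial restricted to a cube, and a ReLU network $\mathcal{N}:\R^M\to\R^M$ such that
\begin{equation}
\sup_{\Omega\in\D}\Big\|u_\Omega-g-\sum_{j=1}^M\mathcal{N}_j\Big(\int_\Omega\phi_1,\dots,\int_\Omega\phi_M\Big)v_j\Big\|_{\rm int}\lesssim n^{1-2s}.
\end{equation}
Both $M$ and the number of nonzero weights of $\mathcal{N}$ are $O(n^{k+\kappa})$.
\end{theorem}
\begin{proof}
We construct the network near a fixed $\Omega^*=\{F^*>0\}\in\D$ in five steps, and glue in a sixth.

1. \emph{A collar.} Take a smooth vector field $Y$ with $Y\cdot\nabla F^*\leq-1/2$ near $\partial\Omega^*$. Let $\Omega_0$ be the positivity set of a fine mollification of $F^*$, and put $\Gamma:=\partial\Omega_0$. The flow of $Y$ gives coordinates $(\xi,\eta)\in\Gamma\times(-\eta_0,\eta_0)$ on a collar inside $V$, with $\eta_0$ small and independent of the mollification.

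By the limiting argument of Property \ref{p:box}, there is a neighborhood $\mathcal{U}$ of $\Omega^*$ in $\D$ on which the flow is uniformly transversal to the boundaries. Shrinking $\mathcal{U}$, we may assume that each $\Omega\in\mathcal{U}$ agrees with $\Omega_0$ outside the collar and equals $\{\eta<H(\xi)\}$ inside it, where
\[
\norm{H}_{C^s(\Gamma)}\lesssim1,\qquad\norm{H}_\infty\leq\eta_0/10.
\]
We may also assume that the collar lies within $\tau/2$ of $\partial\Omega$. If $J_0$ is the Jacobian of the coordinates and $\chi_1$ is a cutoff equal to one for $|\eta|\leq\eta_0/2$, then for smooth $\phi$,
\begin{equation}\label{eq:moment}
\int_\Gamma H\phi\,d\xi=\int_\Omega\phi(\xi)\chi_1(\eta)J_0^{-1}\,dx-\text{constant}.
\end{equation}

2. \emph{Smoothing the domain.} Take finitely many charts of $\Gamma$ with a partition of unity $\{\omega_i\}$. Let $R_t^i$ be convolution in the $i$th chart with $t^{-k}\psi(\cdot/t)$, where $\psi$ is as in the proof of Theorem \ref{t:shape}. Put $R_tH:=\sum_iR^i_t(\omega_iH)$, and define $\hat H$ by
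\[
H-\hat H=\sum_i(I-R^i_{1/n})^2(\omega_iH).
\]
Then $\norm{\hat H}_{C^s}\lesssim1$, $\norm{H-\hat H}_\infty\lesssim n^{-s}$, and $|D^j\hat H|\lesssim n^{j-1}$ for $j\geq1$. The domain $\hat\Omega$ described by $\hat H$ lies in $\D^s_{K'}$ for a fixed $K'$.

We claim that $\Omega,\hat\Omega$ are $n$-close. Only the second bound in \eqref{eq:close} needs proof. Up to sign, $\int h\varphi\,dy$ is the integral of $(1_\Omega-1_{\hat\Omega})\varphi(y)$ over the box. In collar coordinates this is $\int_\Gamma(H-\hat H)\tilde\varphi\,d\xi$, where $\tilde\varphi(\xi)$ is the average of $\varphi J_0$ between $\hat H(\xi)$ and $H(\xi)$. The function $\tilde\varphi$ is supported in a ball of radius $O(t)$ and has bounded rescaled $C^{s-1}$ norm. Move one factor $I-R^i_{1/n}$ onto $\tilde\varphi$. This produces a function of size $O((nt)^{1-s})$ on a set of measure $O(t^k)$, while the other factor is $O(n^{-s})$. The claim follows, and Theorem \ref{t:super} gives
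\begin{equation}\label{eq:hat}
\norm{u_\Omega-u_{\hat\Omega}}_{\rm int}\lesssim n^{1-2s}.
\end{equation}

3. \emph{Pulling back.} Let $\chi_0$ be one near $0$ and zero near $-\eta_0$, with $|\chi_0'|\leq2/\eta_0$. On $\Omega_0$ put
\[
Z(\xi,\eta):=\chi_0(\eta)\,(R_{\mu|\eta|}\hat H)(\xi),\qquad\Theta(\xi,\eta):=(\xi,\eta+Z(\xi,\eta)),
\]
with $Z=0$ and $\Theta={\rm id}$ outside the collar. Since $|\partial_\eta R_{\mu|\eta|}\hat H|\lesssim\mu$, a small fixed $\mu$ gives $|\partial_\eta Z|\leq1/2$. So $\Theta:\Omega_0\to\hat\Omega$ is uniformly bi-Lipschitz.

Let $w:=\dist(\cdot,\Gamma)+1/n$. Then $|D^jZ|\lesssim w^{1-j}$ for $j\geq1$. Indeed, for $|\eta|\leq1/n$ we put all derivatives on $\hat H$, and otherwise we put all but one on the kernel. By \eqref{eq:moment}, any derivative of $Z$ at a fixed point is a moment of $\Omega$ minus a constant.

The bounded function $v:=(u_{\hat\Omega}-g)\circ\Theta\in H_0^1(\Omega_0)$ solves $-\nabla\cdot(\mathsf{A}\nabla v)=b$. Here $\mathsf{A}$ is symmetric and uniformly elliptic, and $\mathsf{A},b$ are fixed smooth functions of $(x,Z,\nabla Z)$. The chain rule, followed by the Schauder estimates on balls of radius comparable to $w$, gives
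\begin{equation}\label{eq:symbol}
|D^j\mathsf{A}|+|D^jb|+|D^jv|\lesssim w^{-j},\qquad j\geq0.
\end{equation}
Let $\mathsf{P}$ be the orthogonal projection of $L^2(\Omega_0)^d$ onto $\nabla H_0^1(\Omega_0)$, and let $\mathsf{T}:=\nabla(-\Delta)^{-1}$, with zero boundary values on $\Omega_0$. For a small fixed $\theta>0$, the matrix $\mathsf{B}:=I-\theta\mathsf{A}$ has norm at most $q<1$ everywhere. The field $X:=\nabla v$ satisfies $\mathsf{P}(\mathsf{A}X)=\mathsf{T}b$, and therefore
\begin{equation}\label{eq:fix}
X=\mathsf{P}(\mathsf{B}X)+\theta\,\mathsf{T}b,\qquad v=\mathsf{T}^*X.
\end{equation}

4. \emph{Discretizing.} Fix a small $\varkappa>0$, and then a large integer $J$. Call a quantity \emph{negligible} if it is $O(n^{C-\varkappa J})$ with $C$ independent of $J$. Starting from $V$, split a dyadic cube $Q$ whenever it meets $\Omega_0$ and $\diam Q>n^{-\varkappa}\inf_Qw$. The cubes that occur and meet $\Omega_0$ are the \emph{nodes}, and the unsplit nodes are the \emph{cells}. Since $w$ is $1$-Lipschitz, every node has $\diam Q\gtrsim n^{-\varkappa}\sup_Qw$. There are $O(\log n)$ levels, and the number of cells is at most
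\[
Cn^{d\varkappa}\int_Vw^{-d}\,dx\lesssim n^{k+d\varkappa}.
\]

Let $\Pi$ be the $L^2(\Omega_0)$ projection onto functions that are polynomials of degree less than $J$ on each cell. We represent these functions in cellwise orthonormal bases. Fix $x_Q\in Q\cap\Omega_0$ for each node, and let $\bar{\mathsf{B}},\bar b$ be the cellwise Taylor polynomials of $\mathsf{B},b$ at $x_Q$. Nearby points of $\Omega_0$ are joined in $\Omega_0$ by paths of comparable length, so Taylor's estimate applies on $Q\cap\Omega_0$. By \eqref{eq:symbol}, the errors $\mathsf{B}-\bar{\mathsf{B}}$ and $b-\bar b$ are negligible, as are the projection errors of $X$, $\mathsf{B}X$ and $v$.

Next we compress $\Pi\mathsf{P}\Pi$, $\Pi\mathsf{T}\Pi$ and $\Pi\mathsf{T}^*\Pi$. Off the diagonal, the kernels of $\mathsf{P},\mathsf{T},\mathsf{T}^*$ are derivatives of the Green function of the smooth domain $\Omega_0$. Their $j$th derivatives are therefore $O(|x-x'|^{-d-j})$ up to the boundary \cite{kras}. Say that a cell $Q'$ is \emph{near} a node $Q$ if $\dist(Q,Q')<n^\varkappa\diam Q$. In that case
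\[
\diam Q'\lesssim n^{-\varkappa}\big(\sup\nolimits_Qw+n^\varkappa\diam Q\big)\lesssim\diam Q.
\]
So each cell is near $O(n^{d\varkappa})$ nodes of each level.

If a source cell $Q'$ is near a target cell, keep the exact matrix block. Otherwise, let $Q$ be the largest node containing the target that $Q'$ is not near, and replace the kernel by its Taylor polynomial in $x$ at $x_Q$. The kernel changes by $O(n^{-\varkappa J}\dist(Q,Q')^{-d})$, which is negligible. To apply the new matrix, first accumulate the Taylor coefficients at each node, from the cells that are near its parent but not near it. Then pass them to the cells contained in the node. This gives negligible perturbations $\bar{\mathsf{P}},\bar{\mathsf{T}},\bar{\mathsf{T}}^*$ of the three matrices, each realized with $O(n^{k+2d\varkappa}\log n)$ weights.

5. \emph{The network.} Starting from $X^0=0$, iterate
\[
X^{m+1}=\bar{\mathsf{P}}\,\Pi(\bar{\mathsf{B}}X^m)+\theta\,\bar{\mathsf{T}}\bar b.
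\]
This is an $L^2$ contraction with factor $q+o(1)$. By \eqref{eq:fix}, $\Pi X$ is a fixed point up to a negligible error. After $O(\log n)$ steps, $\bar{\mathsf{T}}^*X^m-v$ is negligible in $L^2$. By an inverse inequality it is also negligible in the maximum norm on cells contained in $\Omega_0$. Points of $\Omega$ at distance at least $\tau$ from $\partial\Omega$ lie in such cells, and $\Theta={\rm id}$ there. With \eqref{eq:hat} and $J$ large, this gives the required error.

Only two operations are nonlinear, and each involves boundedly many bounded variables per cell. One is the bilinear map $(\bar{\mathsf{B}},X^m)\mapsto\Pi(\bar{\mathsf{B}}X^m)$. The other computes the scaled Taylor coefficients $w^jD^j\mathsf{B}$ and $w^jD^jb$ at $x_Q$. These are fixed smooth functions of $x_Q$ and of the values of $w$, $Z$ and $w^{j-1}D^jZ$, $1\leq j\leq J$, at $x_Q$. The latter come from $O(1)$ moments per cell.

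By Yarotsky's theorem \cite{yar}, a $C^m$ function on a cube of $\R^l$ is approximated within $\epsilon$ by a ReLU network with $O(\epsilon^{-l/m}\log(1/\epsilon))$ weights and depth $O(\log(1/\epsilon))$. Taking $m$ large, each nonlinear operation costs $O(n^\varkappa)$ weights at negligible error. The contraction prevents these errors from accumulating. The total size is $O(n^{k+(2d+2)\varkappa})$, and we take $\varkappa\leq\kappa/(2d+2)$.

6. \emph{Gluing.} Finitely many neighborhoods $\mathcal{U}_i$ cover $\D$. As in Step 1 of Theorem \ref{t:shape}, a fixed number of moments determines $\Omega$ up to less than a Lebesgue number of this cover. A fine triangulation of the space of these moments thus gives a piecewise linear partition of unity $\{\lambda_i\}$ with $\lambda_i>0$ only if $\Omega\in\mathcal{U}_i$. It is realized by a fixed ReLU network. Clip the outputs of the $i$th local network at a constant bound valid on $\mathcal{U}_i$, and multiply them by $\lambda_i$ with negligible error. The trunk functions are the basis polynomials of the cells contained in the respective $\Omega_0$.
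\end{proof}

\section{Lower Bounds}\label{sec:lower}
In this section and in Sections \ref{sec:sdf} and \ref{sec:tensor}, we take $a=f=1$, $g=0$ and $K\geq K_0(d,s)$. We rescale the ball of radius $1/4$ at the center of $V$ to the unit ball, and multiply $u$ by a constant so that $-\Delta u=d$. Let $\Sigma$ be the unit sphere, with normalized measure and inner product $\langle\cdot,\cdot\rangle$. Write $\sigma^\sharp$ for the harmonic extension of a function $\sigma$ on $\Sigma$, and $\Lambda\sigma$ for the outer normal derivative of $\sigma^\sharp$.

Let $t>0$ be small and put $\epsilon:=t^s$. A \emph{profile} is a smooth function $\sigma:\Sigma\to[0,2]$ with $\norm{\sigma}_{C^j}\lesssim t^{-j}$ for each $j$. Since $\norm{\epsilon\sigma}_{C^s}\lesssim1$, the domain
\[
\Omega_\sigma:=\{x:|x|^2<1-2\epsilon\,\sigma(x/|x|)\}
\]
belongs to $\D$.

\begin{property}[second-order expansion]\label{p:exp}
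Uniformly on $\Omega_\sigma$,
\begin{equation}\label{eq:exp}
u_{\Omega_\sigma}=\tfrac12(1-|x|^2)-\epsilon\,\sigma^\sharp-\epsilon^2(\sigma\Lambda\sigma)^\sharp+O(\epsilon^3t^{-2}).
\end{equation}
In particular, $u_{\Omega_\sigma}(0)=\frac12-\epsilon\langle\sigma,1\rangle-\epsilon^2\langle\sigma,\Lambda\sigma\rangle+O(\epsilon^3t^{-2})$.
\end{property}
\begin{proof}
The maximum principle, the Schauder estimates and interpolation give $\norm{\sigma^\sharp}_{C^j}\lesssim t^{-j}$, and then $\norm{(\sigma\Lambda\sigma)^\sharp}_{C^j}\lesssim t^{-1-j}$. On $\partial\Omega_\sigma$ we have $|x|=1-\epsilon\sigma+O(\epsilon^2)$, so
\[
\sigma^\sharp=\sigma-\epsilon\,\sigma\Lambda\sigma+O(\epsilon^2t^{-2}),\qquad(\sigma\Lambda\sigma)^\sharp=\sigma\Lambda\sigma+O(\epsilon t^{-2}).
\]
Thus the explicit part of \eqref{eq:exp} is $O(\epsilon^3t^{-2})$ on the boundary. It solves the equation, so the maximum principle applies.
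\end{proof}

\begin{theorem}[lower bounds]\label{t:lower}
There is $c>0$ such that the following hold for every decoder.
\begin{itemize}
\item[(i)] Every pooling encoder of dimension $N$ and range at most $cN^{-1/k}$ has interior error and $L^p$ error at least $cN^{-(2s-1)/k}$.
\item[(ii)] Every continuous encoder of dimension $N$ has $L^p$ error at least $cN^{-(s+1/p)/k}$. It also gives the same code to two domains whose boundaries are at Hausdorff distance at least $cN^{-s/k}$.
\end{itemize}
\end{theorem}
\begin{proof}
1. \emph{Interacting bumps.} Let $M$ be a large constant. For a suitable $t\asymp N^{-1/k}$, choose $Mt$-separated points $\omega_1,\dots,\omega_{4N}\in\Sigma$, and points $\omega_j'\in\Sigma$ with $|\omega'_j-\omega_j|=3t$. Fix a smooth $b:[0,\infty)\to[0,1]$ that equals one near $0$ and is supported in $[0,1)$. Put $b_j:=b(|\cdot-\omega_j|/t)$ and $b'_j:=b(|\cdot-\omega'_j|/t)$. The supports are disjoint, so differentiating the Poisson kernel of the ball gives
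\[
W_{ij}:=-\langle b_i,\Lambda b'_j\rangle=2\iint\frac{b_i(\omega)\,b'_j(\omega')}{|\omega-\omega'|^d}\,d\omega\,d\omega'.
\]
Hence $W_{ii}\gtrsim t^{k-1}$. Since $d>k$, we also have $\sum_{j\neq i}(W_{ij}+W_{ji})\lesssim M^{-d}t^{k-1}$. For large $M$ it follows that
\begin{equation}\label{eq:coercive}
z^{T}Wz\gtrsim t^{k-1}|z|^2,\qquad z\in\R^{4N}.
\end{equation}
For $z,z'\in[-1,1]^{4N}$, let $\Omega(z,z')$ have the profile $1+\sum z_jb_j+\sum z'_jb'_j$, and write $E(z,z')$ for its code.

2. \emph{An odd map.} There is a continuous odd map from the sphere $S^{2N}$ to $[-1,1]^{4N}$ all of whose values have at least $2N$ coordinates equal to $\pm1$. Indeed, evaluate the polynomial of degree at most $2N$ with a given unit coefficient vector at $4N$ distinct points. At least $2N$ of the values are nonzero. By compactness, the $2N$th largest modulus is bounded below by some $c_N>0$. Divide by $c_N$ and clip to $[-1,1]$.

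The Borsuk--Ulam theorem says that a continuous odd map $S^{2N}\to\R^{2N}$ has a zero. It gives a value $z$ of the above map for which
\begin{equation}\label{eq:bu}
E(z,z)=E(-z,-z),\qquad E(z,-z)=E(-z,z).
\end{equation}

3. \emph{All four codes agree.} The parts of the domain that are changed by the two arguments are at distance $\gtrsim t$. If the range $r$ is a small multiple of $t$, then $V$ splits into two fixed sets. On one of them $\Omega\cap B(x,r)$ depends only on the first argument, and on the other it depends only on the second.

Suppose that $c_1,\dots,c_{j-1}$ agree on the four domains $\Omega(\pm z,\pm z)$. Pooling over the two sets separately, we see that the four values of $c_j$ are $\alpha_\pm\oplus\alpha'_\pm$, where $\oplus$ is addition or maximum. By \eqref{eq:bu},
\[
c':=\alpha_+\oplus\alpha'_+=\alpha_-\oplus\alpha'_-,\qquad c'':=\alpha_+\oplus\alpha'_-=\alpha_-\oplus\alpha'_+.
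\]
Thus $c'\oplus c'=c''\oplus c''$, so $c'=c''$. By induction, the four codes coincide.

4. \emph{The solutions differ.} Let $u_{\pm\pm}$ be the four solutions. In the following alternating sum, all terms of Property \ref{p:exp} that depend on only one argument cancel:
\[
(u_{++}+u_{--}-u_{+-}-u_{-+})(0)=8\epsilon^2z^TWz+O(\epsilon^3t^{-2}).
\]
By \eqref{eq:coercive} and $|z|^2\geq2N\asymp t^{-k}$, the main term is $\gtrsim\epsilon^2/t=t^{2s-1}$. The remainder is smaller by the factor $O(t^{s-1})$. So two domains with the same code have solutions that differ by $\gtrsim t^{2s-1}$ at the origin. Their difference is harmonic on $B(0,1/2)$, so its $L^1$ norm on that ball is also $\gtrsim t^{2s-1}$. This proves (i).

5. For a general continuous encoder, the argument of Step 2 gives $z$ with $E(z,0)=E(-z,0)$ and at least $2N$ coordinates $\pm1$. The two boundaries are at distance $\gtrsim\epsilon$. By \eqref{eq:exp}, on $\{|x|^2<1-4\epsilon\}$ the solutions differ by $2\epsilon(\sum z_jb_j)^\sharp+O(\epsilon^2/t)$. The harmonic function here has gradient $O(1/t)$ and modulus one at $2N$ of the points $\omega_j$. Since $\epsilon\ll t$, its modulus is at least $1/2$ on a subset of volume $\gtrsim Nt^d\asymp t$. The $L^p$ distance of the solutions is thus $\gtrsim t^{s+1/p}$, which proves (ii).
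\end{proof}

\begin{remark}
The four domains agree near the origin. So the interior bound in (i) remains true if the prediction at $x$ also uses local features at $x$, as it does in FNO and in attention models. Some restriction on the range is necessary, since a feature that sees all of $\Omega$ can be the solution itself.
\end{remark}

Define the \emph{size} of a model as the dimension of its encoder plus the number of weights of its decoding network. Corollary \ref{c:rate} and Theorems \ref{t:net} and \ref{t:lower} combine to give the main result.

\begin{corollary}[optimal complexity]\label{c:main}
For the problem of this section, the least error among pooling encoders of dimension $N$ and range at most $cN^{-1/(d-1)}$ is of exact order
\[
N^{-\beta_*/(d-1)},\qquad *={\rm int}\ \text{or}\ *=p.
\]
It is attained by the anisotropic MFE. The least size of a pooling model with pointwise features and interior error $\epsilon$ is
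\[
\epsilon^{-\frac{d-1}{2s-1}+o(1)}\qquad(\epsilon\to0).
\]
It is attained by an MFE followed by a ReLU network.
\end{corollary}

\begin{remark}
The statement on size also holds for integers $s\geq2$. The lower bound did not use that $s$ is not an integer, and Theorem \ref{t:net} applies to every non-integer $s'\in(1,s)$. For the $L^2$ loss of \cite{mfe} and $s>3/2$, Theorem \ref{t:lower}(ii) shows that the anisotropic MFE has the optimal order among \emph{all} continuous encoders, including those based on deformation.
\end{remark}

\section{Further Developments}\label{sec:further}

\subsection{Signed Distance Samples}\label{sec:sdf}
Hu, Jin and Zhang expected moments to be more efficient than samples of the SDF. This is true even if the sample points are placed optimally.

\begin{theorem}[SDF samples do not superconverge]
Let $s>2$. An encoder consisting of $N$ point values of the SDF, chosen adaptively or not, has interior error $\gtrsim N^{-s/k}$ for every decoder.
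\end{theorem}
\begin{proof}
Use $t$, $\omega_i$ and $b_i$ from the proof of Theorem \ref{t:lower}. The constant profile $1$ gives a ball $\Omega_1$ of radius $R=\sqrt{1-2\epsilon}$. Write the points sampled on this input as $x_j=r_je_j$, with $r_j\geq0$ and $e_j\in\Sigma$. At least $3N$ of the caps $|\omega-\omega_i|<2t$ contain no $e_j$. Put $\sigma:=1-\sum b_i$, summing over these caps.

A point $x\in\Omega_\sigma\setminus\Omega_1$ satisfies $x\cdot e_j\leq1-t^2/2<R$, because $\epsilon\ll t^2$. Hence $\Omega_1\subset\Omega_\sigma\subset\{x\cdot e_j<R\}$. The ball and the half-space have the same signed distance at $x_j$, and the SDF is monotone under inclusion. So $\Omega_\sigma$ and $\Omega_1$ have the same samples. By Property \ref{p:exp}, their solutions differ at the origin by $\epsilon\langle\sum b_i,1\rangle+O(\epsilon^2/t)\gtrsim\epsilon$.
\end{proof}

\subsection{The Tensor-Product Encoder}\label{sec:tensor}
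\begin{theorem}[sharp rate of the original MFE]
With the best decoder, the $n^d$ Legendre moments of $\Omega$ of degree less than $n$ in each variable give an interior error of exact order $n^{1-2s}$.
\end{theorem}
\begin{proof}
These moments contain the code (L), so Corollary \ref{c:rate} gives the upper bound.

For the lower bound, let $\vartheta$ be the polar angle in the $(x_1,x_2)$-plane. Fix a nonzero smooth $\chi:\Sigma\to[0,1]$ that is independent of $\vartheta$ and vanishes near $x_1=x_2=0$. Put $\sigma_m:=1+\chi\cos m\vartheta$. Take $m=dn$, a large fixed integer $M$, and $t=1/(Mm)$. Then $\sigma_m$ and $\sigma_{Mm}$ are profiles.

On each circle parametrized by $\vartheta$, the indicators of the two domains have period $2\pi/m$ and the same mean. The test functions are trigonometric polynomials of degree less than $m$ on this circle. So the two codes agree.

Both profiles have mean one, and $\langle\sigma_m,\Lambda\sigma_m\rangle\lesssim m$. The function $\chi\cos Mm\vartheta$ is orthogonal to the spherical harmonics of degree less than $Mm$, and $\Lambda$ acts on degree $j$ as multiplication by $j$. Thus $\langle\sigma_{Mm},\Lambda\sigma_{Mm}\rangle\gtrsim Mm$. For large $M$, Property \ref{p:exp} shows that the solutions differ at the origin by $\gtrsim\epsilon^2m\asymp n^{1-2s}$.
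\end{proof}
\noindent Thus all but $O(n^{d-1}\log n)$ of the $n^d$ coefficients can be discarded without changing the order of the worst-case error.

\subsection{Varying Coefficients and Data}\label{sec:data}
The Poisson experiment of \cite{mfe} also varies $a,f,g$. Let these range over a bounded set of $C^{s_1}(\R^d)$, where $s_1\geq s$ and $a\geq a_0$. To the code (H), of dimension $N$, append the tensor Legendre moments of degree less than $2m$ of the five manifold functions
\[
(\Omega,1),\quad(\Omega,a),\quad(\Omega,f),\quad(\partial\Omega,1),\quad(\partial\Omega,g),
\]
where $m^d\asymp N$. The dimension remains $O(N)$.

\begin{theorem}[joint encoding]
Suppose that two inputs have the same code. Let $u$ be the solution of the first, and $U'$ the extended solution of the second. Then
\[
\norm{u-U'}_{L^2(\Omega)}\lesssim N^{-\beta_2/k}+N^{-s_1/d}.
\]
\end{theorem}
\begin{proof}
Let $v,v'$ be a pair of corresponding data, and let $\mu,\mu'$ be the volume or surface measures on which they are encoded. By Jackson's theorem there are polynomials $q,q'$, of degree less than $m$ in each variable, within $O(m^{-s_1})$ of $v,v'$ on $V$. Put $p:=q-q'$. Equality of the moments gives $\norm{p}_{L^2(\mu')}=\norm{p}_{L^2(\mu)}$ and
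\[
\int p^2\,d\mu=\int(q-v)p\,d\mu+\int(v'-q')p\,d\mu'\lesssim m^{-s_1}\norm{p}_{L^2(\mu)}.
\]
Hence $\norm{v-v'}_{L^2(\mu)}\lesssim m^{-s_1}$.

Let $\tilde u$ solve the problem on $\Omega$ with the second set of data. Since $\nabla\tilde u$ is bounded, the energy estimate bounds the contributions of $a-a'$ and $f-f'$ to $\norm{u-\tilde u}_{L^2(\Omega)}$ by $O(m^{-s_1})$. The same bound holds for $g-g'$ by Jensen's inequality, because the Poisson kernel has integral one over $\partial\Omega$ and, by \eqref{eq:green}, bounded integral over $\Omega$. Finally, Theorems \ref{t:shape} and \ref{t:super} give $\norm{\tilde u-U'}_{L^2(\Omega)}\lesssim N^{-\beta_2/k}$.
\end{proof}
\noindent In particular, the optimal $L^2$ rate is retained when $s_1\geq d\beta_2/(d-1)$.

\section{Conclusions}\label{sec:conclusions}
For the Poisson equation on $C^s$ domains of arbitrary topology, the optimal size of a pooling model with interior accuracy $\epsilon$ is $\epsilon^{-(d-1)/(2s-1)+o(1)}$. Fixed linear moments attain it, so neither learned features nor repeated pooling improve the exponent. The code is shorter than any continuous code that recovers the shape to the same accuracy.

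The results have limits. They are worst-case approximation results and do not address training. The integrals that form the code are counted as inputs, and the bound on network size is proved for the interior error with fixed data. The class $\D$ has uniform $C^s$ bounds, so it contains different topologies but not the singular shapes between them. The sharp exponents for domains with corners, for Lipschitz manifolds of lower dimension, and for contact problems remain open.

\end{document}
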